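\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\title{Dynamic unsplittable flows with few path changes: congestion thresholds in the number of origins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the dynamic unsplittable flow problem, each commodity uses one path per time step and every change of path is penalized. We ask how closely the capacities can be respected with only polylogarithmically many path changes per forced change. We assume that each time step is feasible on its own, and we weight path changes by demand. Suppose that the commodities share a constant number $\sigma$ of origins and that the capacities exceed the demands by a large enough polylogarithmic factor. We show that the congestion threshold is then exactly $1$ in undirected graphs and exactly $\sigma$ in directed graphs. A deterministic algorithm comes within any fixed $\eps$ of these values. It sees one time step at a time, allows arrivals, departures and link failures, and meets the bound on path changes at every step, up to one extra commodity per origin. In directed graphs with $\sigma\ge2$, any constant below $\sigma$ requires polynomially many path changes, even if the future is known. With many origins, constant congestion is out of reach in undirected graphs too: on some instances of size at most $S$ with unit demands, polylogarithmically many changes per commodity force congestion $\Omega((\log S/\log\log S)^{1/4})$.
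\end{abstract}

\section{Introduction}

An unsplittable flow assigns one path to each commodity of a capacitated graph. In the dynamic problem, the graph and the commodities evolve over a sequence of time steps. \citet{lamothe} study this problem for satellite constellations, where links appear and disappear and where moving a user to another path disrupts its traffic. Two objectives compete: the arcs should not be overloaded, and the paths should rarely change. Their solvers often proceed in a rolling horizon, one time step at a time, and take advantage of the small number of origins in their instances. The solvers are compared experimentally.

Behind this comparison lies a structural question. If every time step can be routed within the capacities, must a small perturbation ever cause many path changes? The classical answer, due to \citet{aapw}, keeps the number of changes logarithmic but overloads the arcs by a logarithmic factor. We study when this factor can be brought down to a constant, or to $1+\eps$. The answer depends on the number of origins and on whether the graph is directed. We obtain three results, all for instances in which every time step is feasible.

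\begin{itemize}
\item \emph{Near-optimal congestion with few origins.} Consider an undirected graph with $\sigma$ origins, or a directed graph with one origin, and at most $\kappa$ commodities at a time. We give a deterministic rolling-horizon algorithm that reroutes, at each step, at most $O(\Lambda)$ times the volume of forced changes, plus one commodity. Here $\Lambda=O(\eps^{-1}\log(2\kappa/\eps))$ for one origin, and $\Lambda=(\sigma\eps^{-1}\log(2\kappa/\eps))^{O(\sigma)}$ up to constants in general. The load of an arc is at most $1+\eps$ times its capacity, plus $O(\Lambda\log(\Lambda|E|))$ times the largest demand (Theorem~\ref{thm:main}).

\item \emph{The exact threshold in directed graphs.} One copy of the algorithm per origin gives $\sigma(1+\eps)$ times the capacities, up to a similar additive term. For fixed $\sigma\ge2$, congestion $\sigma-\eps$ requires $\Omega(S^{1/(\sigma-1)})$ path changes per commodity on some instances of size at most $S$. This holds with unit demands, a fixed graph and full knowledge of the future (Theorem~\ref{thm:directed}).

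\item \emph{No constant congestion with many origins.} Under the same favorable conditions, $R$ path changes per commodity force congestion $\Omega((\log S/\log 2R)^{1/4})$ on some undirected instances (Theorem~\ref{thm:undirected}). The bound on the number of origins therefore cannot be dropped from the first result. The proof builds an undirected graph from a hyperplane arrangement.
\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} fixes the model. The algorithm is the subject of Section~\ref{sec:algo} and the lower bounds that of Section~\ref{sec:lower}. Section~\ref{sec:conclusion} concludes. The two longest proofs are in the appendices.

\section{Related work}
\label{sec:related}

Path-change penalties appear in the multi-period model of \citet{gamvros}, who solve it by branch and price. \citet{lamothe} add new formulations, polynomial pricing schemes and heuristics. These methods optimize a given instance. They do not bound the number of path changes that a perturbation can require.

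The closest general guarantee is that of \citet{aapw}; see also the analysis of \citet{even}. On a fixed graph with arrivals and departures, it gives congestion $O(\log|V|)$ and reroutes each commodity $O(\log|V|)$ times. Unlike ours, this guarantee is individual and needs no large capacities. Without rerouting, congestion $O(\log|V|)$ is attainable in undirected graphs by oblivious fractional routing \citep{racke}, and online algorithms cannot do better \citep{bartal}. In directed graphs, oblivious routing loses a polynomial factor even with a single terminal shared by all commodities \citep{hajiaghayi}. For expanders under adversarial deletions, see \citet{haeupler}.

Constant congestion with few changes is known for assignment problems, where a path is in effect a single choice. With arrivals and departures of unit items, logarithmically many reassignments suffice \citep{brodal,westbrook}. For single-sink flows with arrivals only, \citet{gks} obtain congestion $2+\eps$ and \citet{kls} obtain $1+\eps$. Their recourse is the change of flow summed over the arcs, and it is bounded in terms of the total length of an optimal flow. This does not give a polylogarithmic number of path changes, since one long augmenting path can disturb many commodities. \citet{chasing} are competitive with the optimal recourse of any packing and covering program. Applied to path variables, their ratio is the logarithm of the number of paths, which can be linear in $|V|$.

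On the negative side, \citet{kls} show that, on unrelated machines with departures, a constant ratio requires polynomially many reassignments even offline, when each job counts once whatever its size. Our nested time schedule is in the spirit of their bound and of the construction of \citet{anr}. Our instances have unit demands, so differences in size play no role. To our knowledge, neither the two thresholds nor a superconstant bound for unit demands in undirected graphs with polylogarithmic rerouting was known.

We also borrow several standard tools. These are exponential arc lengths \citep{aspnes}, region growing \citep{lr}, the logarithmic method \citep{bentley}, set systems with small intersections \citep{nw}, and the dual graph of a periodic arrangement, familiar from the multigrids of \citet{debruijn}.

\section{Model and measure of the path changes}
\label{sec:model}

We keep the notation of \citet{lamothe} where possible, with $t$ indexing the time steps:
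\begin{itemize}
\item $G=(V,E)$ is a directed or undirected graph with $m=|E|$ arcs. Parallel arcs are allowed. In the undirected case, both directions of an arc share its capacity.
\item $E_t\subseteq E$ is the set of arcs allowed at step $t$, and $c_{et}$ is the capacity of $e$, with $c_{et}=0$ outside $E_t$.
\item $K_t$ is the set of commodities present at step $t$. Commodity $k$ has an origin $O^k$, a destination $D^k$ and a demand $d^k\in(0,1]$. A change of endpoints is treated as a departure followed by an arrival.
\item At every step there are at most $\kappa$ commodities and at most $\sigma$ distinct origins. The origins may change over time, and the destinations are unrestricted.
\end{itemize}

An instance is \emph{feasible} if, at each step, the commodities can be routed fractionally within the capacities. Any instance with bounded optimal congestion becomes feasible when its capacities are multiplied by that bound. A solution gives each commodity of $K_t$ a simple path in $E_t$. The load $f_e$ is the total demand on $e$, and the \emph{congestion} is the largest ratio of load to capacity over all arcs and steps.

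The \emph{rerouted volume} at step $t$ is the total demand of the commodities of $K_{t-1}\cap K_t$ whose path changes. For unit demands, it is the number of path changes. We compare it with the \emph{forced volume}
\[
F_t=\sum_{k\in K_t\text{ new or broken}}d^k\;+\sum_{e\in E_{t-1}\cap E_t}\big\lceil (c_{e,t-1}-c_{et})^+\big\rceil ,
\]
where a commodity is \emph{broken} if its previous path uses an arc outside $E_t$. When the graph and the capacities are fixed, $F_t$ is just the demand that arrives at step $t$.

For arc lengths $y\ge0$, we write $y(P)$ for the length of a path and $\dist_y$ for the distance in the current graph. We abbreviate $\dist_y(O^k,D^k)$ to $\dist_y(k)$. The \emph{regret} of a commodity routed on $P_k$ is $y(P_k)-\dist_y(k)$.

\section{A rolling-horizon algorithm for few origins}
\label{sec:algo}

In this section, we state the upper bound, give the structural lemma behind it, and then describe and analyze the algorithm. For $0<\eps\le1$, let
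\[
J=\left\lceil\frac{\ln(4\kappa/\eps)}{\ln(1+\eps/4)}\right\rceil,\qquad
\Gamma=\frac{28\sigma^2J}{\eps},\qquad
\Lambda=3\sigma^2J\,\Gamma^{\sigma-1}.
\]

\begin{theorem}
\label{thm:main}
Consider feasible instances in which either $G$ is undirected, or $G$ is directed and $\sigma=1$. Start from the empty network, or from initial paths that respect the capacities. There is a deterministic algorithm, knowing $m,\kappa,\sigma,\eps$ but nothing about future steps, such that at every step $t$:
\begin{enumerate}
\item every arc has load at most $(1+\eps)c_{et}+66\Lambda\ln(32\Lambda m^2)$;
\item the rerouted volume is at most $50\Lambda F_t+1$, and it is zero if $F_t=0$.
\end{enumerate}
\end{theorem}

For fixed $\sigma$ and $\eps$, both $\Lambda$ and the additive term are polylogarithmic. If every allowed arc has capacity at least $1/\eps$ times the additive term, the congestion is at most $1+2\eps$.

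\subsection{Small regrets imply small distances}

The algorithm will make overloaded arcs long and move commodities to shorter paths. The danger is that a new commodity must cross many overloaded arcs, and so displaces many others. With few origins, this cannot happen unless some commodity already has a large regret.

\begin{lemma}
\label{lem:distance}
Consider a feasible set of at most $\kappa$ commodities, with at most $\sigma$ origins in an undirected graph or with one origin in a directed graph. Route them on paths $P_k$, with loads $f$. Let $y\ge0$ be lengths such that $y_e>0$ only if $f_e\ge(1+\eps)c_e+1$. If every regret is at most $g$, where $g>0$, then $\dist_y(u,v)\le\Lambda g$ whenever $v$ is reachable from $u$. In the directed case, $u$ is taken to be the origin.
\end{lemma}

The proof is in Appendix~\ref{app:distance}. Its idea is to erase the lengths within distance $r$ of the origins. The remaining lengths lie on overloaded arcs, so the paths must waste a fixed fraction of them. Since regrets are small, this is only possible if the remaining total length decays exponentially with $r$.

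\subsection{The algorithm}

Let $\Delta=66\Lambda$ and $\Psi_{\max}=32\Lambda m^2$. For the current loads and capacities, define
\[
o_e=\big(f_e-(1+\eps)c_{et}\big)^+,\qquad w_e=\exp(o_e/\Delta),\qquad \Psi=\sum_{e\in E}w_e .
\]
In Algorithm~\ref{alg}, shortest paths and regrets refer to the lengths $w$ on $E_t$. The lengths are updated after each move and after each batch.

\begin{algorithm}[ht]
\caption{Processing of time step $t$}
\label{alg}
\begin{algorithmic}[1]
\State Remove the paths of departed and broken commodities. Mark the new and the broken commodities as pending.
\For{each $e\in E_{t-1}\cap E_t$ whose capacity has dropped by some $\gamma>0$}
\State Remove paths through $e$ one by one, marking their commodities as pending, until none is left or the removed demand reaches $(1+\eps)\gamma$.
\EndFor
\State Split the pending commodities into batches of total demand at most $2$, all but one having total demand at least $1$.
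\For{each batch}
\While{placing the batch on shortest paths would make $\Psi>\Psi_{\max}$}
\State Move a routed commodity of largest regret to a shortest path.
\EndWhile
\State Place the batch on these shortest paths.
\EndFor
\end{algorithmic}
\end{algorithm}

Each iteration of the inner loop needs one shortest-path tree per origin. No linear program is solved.

\subsection{Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Initially $\Psi=m\le\Psi_{\max}$. After lines 1--3, no overflow $o_e$ is larger than at the end of the previous step. A batch is placed only if $\Psi\le\Psi_{\max}$ afterwards. Provided that the inner loop ends, $\Psi\le\Psi_{\max}$ therefore holds after every step. This gives $o_e\le\Delta\ln\Psi_{\max}$, which is the first claim. It remains to bound the inner loop.

\textit{Distances.} At any moment of the loop, let $g$ be the largest regret, or $0$ if nothing is routed, and let $\bar g=\max(g,8m)$. Put $y_e=w_e$ if $o_e\ge1$, and $y_e=0$ otherwise. Then $y_e\le w_e\le y_e+2$, so the regrets for $y$ are at most $g+2m$. The routed commodities form a subset of $K_t$ and are thus feasible. By Lemma~\ref{lem:distance}, every $k\in K_t$ has $\dist_w(k)\le\Lambda(g+2m)+2m\le\frac32\Lambda\bar g$. Since $\Lambda\ge3$,
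\begin{equation}
\label{eq:dist}
\dist_w(k)\le2\Lambda\bar g\quad\text{for all }k\in K_t,\qquad w(P_k)\le2\Lambda\bar g\quad\text{for all routed }k.
\end{equation}
Suppose that $g\le8m$. Every arc with $w_e>1$ lies on some path, so $w_e\le16\Lambda m$ for all $e$. Placing the batch multiplies each $w_e$ by at most $e^{2/\Delta}\le2$, which leaves $\Psi\le\Psi_{\max}$. Hence moves are made only when $g>8m$.

\textit{Gain of a move.} Let a commodity of demand $d$ and regret $g$ move from $P$ to $Q$, and put $\delta=d/\Delta$. On $Q\setminus P$, the length $w_e$ grows by at most $w_e(\delta+\delta^2)$. On $P\setminus Q$, it becomes $\max(1,w_ee^{-\delta})$, so it falls by at least
\[
(w_e-1)(1-e^{-\delta})\ge w_e(\delta-\delta^2)-\delta .
\]
By \eqref{eq:dist}, the change of $\Psi$ is at most
\begin{equation}
\label{eq:gain}
-\delta g+\delta^2\big(w(P)+w(Q)\big)+\delta m\le\delta g\Big(-1+\frac{4\Lambda}{\Delta}+\frac18\Big)\le-\frac{dg}{2\Delta}.
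\end{equation}

\textit{Length of the loop.} Let the batch have total demand $b\le2$. Suppose that the volume moved in its loop reaches $16\Lambda b$, and consider the first moment when it does. This volume $v$ satisfies $v<16\Lambda b+1\le\Delta/2$. So far in the loop, each $w_e$ has therefore varied by a factor of at most $e^{1/2}<2$.

Let $D$ be the largest value of $\dist_w(k)$ in the batch at this moment. At each earlier move, the same commodity had distance at least $D/2$, so \eqref{eq:dist} gives $g\ge D/(4\Lambda)$. By \eqref{eq:gain}, the moves have lowered $\Psi$ by at least
\[
\frac{vD}{8\Lambda\Delta}\ge\frac{2bD}{\Delta}.
\]
Adding a load $a\le2$ to $e$ raises $w_e$ by at most $2aw_e/\Delta$. Placing the batch thus raises $\Psi$ by at most $2bD/\Delta$. The result is at most the value of $\Psi$ when the loop began, so the loop stops. It has moved a volume less than $16\Lambda b+1$.

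\textit{Total.} Line 3 removes a demand of at most $2\gamma+1\le3\lceil\gamma\rceil$ per arc. The pending demand $U$ is thus at most $3F_t$, and there are at most $U+1$ batches. The rerouted volume is at most
\[
U+16\Lambda U+(U+1)\le50\Lambda F_t+1 .
\]
If $F_t=0$, there is no batch and no path changes.
\end{proof}

In a directed graph, the commodities of each origin form a feasible instance by themselves. Running one copy of the algorithm per origin gives the following.

\begin{corollary}
\label{cor}
Let $\Lambda_1=3J$. On feasible directed instances with at most $\sigma$ origins per step, a deterministic online algorithm keeps every load at most $\sigma\big((1+\eps)c_{et}+66\Lambda_1\ln(32\Lambda_1m^2)\big)$. Its rerouted volume at step $t$ is at most $\sigma(50\Lambda_1F_t+1)$.
\end{corollary}

\section{Lower bounds}
\label{sec:lower}

In this section, we show that the factor $\sigma$ in Corollary~\ref{cor} is optimal, and that Theorem~\ref{thm:main} does not extend to many origins. We call an instance \emph{plain} if its graph and capacities are fixed, its demands are all equal to one, and each step has an unsplittable routing within the capacities. Its \emph{size} is the largest of its numbers of nodes, arcs and commodities, the last counted over the whole horizon. A solution is \emph{$R$-stable} if it makes at most $R$ path changes per commodity on average. It may use full knowledge of the future.

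\subsection{A nested time schedule}

Both bounds use commodities of $p$ levels. Those of the first levels are numerous and long-lived, and those of the last levels are few and short-lived. The former cannot afford to follow the latter.

Consider words $z$ of length $p$ over $q$ letters. A word $\tau$ of length $j-1$, with $1\le j\le p$, is a \emph{prefix of level $j$}.

\begin{lemma}
\label{lem:schedule}
Fix a capacitated graph, integers $M,N\ge1$ and reals $W,\beta>0$. Suppose that each prefix $\tau$ of level $j$ has a set $X_\tau$ of $N/(Mq)^{j-1}$ unit commodities, and that each word $z$ has lengths $y^z\ge0$. Let $y^\tau$ be the average of $y^z$ over the words extending $\tau$. Assume that:
\begin{itemize}
\item[(i)] for each $z$, the sets $X_\tau$ of its $p$ prefixes can be routed together, unsplittably and within the capacities;
\item[(ii)] $\sum_ec_ey^z_e\le W$ for each $z$;
\item[(iii)] $\dist_{y^\tau}(k)\ge\beta W/|X_\tau|$ for each $\tau$ and each $k\in X_\tau$.
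\end{itemize}
Then there is a plain instance on this graph, with $pN$ commodities, in which every $R$-stable solution has congestion at least $\beta p(1-R/M)$.
\end{lemma}

\begin{proof}
The $T=(Mq)^p$ time steps are the sequences $(i_1,z_1,\dots,i_p,z_p)$ in lexicographic order, where $i_j\in\{1,\dots,M\}$ and $z_j$ is a letter. A \emph{period} of level $j$ is obtained by fixing the first $j-1$ pairs. It splits into $M$ \emph{rounds} according to $i_j$. A fresh copy of $X_\tau$, with $\tau=z_1\cdots z_{j-1}$, is present during each period of level $j$. Every level thus has $N$ commodities in total, and the instance is plain by (i).

Consider the $pNM$ pairs formed by a commodity and a round of its period. In an $R$-stable solution, the commodity keeps one path throughout the round in all but $RpN$ of these pairs.

At each step, measure the paths with the lengths $y^z$ of the current word $z$. A round of level $j$ has $T/(M(Mq)^{j-1})$ steps, and they cover all words extending $\tau$ equally often. By (iii), a path kept throughout the round collects a total length of at least $T\beta W/(MN)$. All paths together therefore collect at least $T\beta Wp(1-R/M)$. By (ii), they collect at most $TW$ times the congestion.
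\end{proof}

The hypotheses are preserved when the capacities and the sets $X_\tau$ are multiplied by a common integer. The bounds below therefore persist with large capacities, and an additive term like that of Theorem~\ref{thm:main} does not escape them.

\subsection{Directed graphs}

\begin{theorem}
\label{thm:directed}
For all integers $\sigma,q\ge2$ and $R\ge1$, there is a plain directed instance with $\sigma$ origins and size at most $4\sigma q^{2\sigma}R^{\sigma-1}$ in which every $R$-stable solution has congestion at least $\sigma(1-1/q)^2$.
\end{theorem}

\begin{proof}
Let $p=\sigma$ and $M=qR$. All capacities are equal to one. For each word $z$, build a directed chain of $M^{\sigma-1}$ node-disjoint \emph{main} arcs, with a connecting arc from the head of each to the tail of the next. For each level $j$, cut every chain into $M^{\sigma-j}$ consecutive \emph{$j$-segments} of $M^{j-1}$ main arcs.

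Add an origin for each level $j$, with an arc to the first node of every $j$-segment. Add a destination for each prefix $\tau$ of level $j$, with an arc from the last node of every $j$-segment in the chains extending $\tau$. The set $X_\tau$ consists of $(q-1)(qM)^{\sigma-j}$ commodities from the origin of level $j$ to the destination of $\tau$. Thus $N=(q-1)(qM)^{\sigma-1}$, and the size is at most $4\sigma q^\sigma M^{\sigma-1}$.

Given $z$, route level $j$ on the chains whose word first differs from $z$ in position $j$, with one commodity per $j$-segment. There are $(q-1)q^{\sigma-j}$ such chains, and different levels use different chains. This proves (i).

Let $y^z$ be $1$ on the main arcs of chain $z$ and $0$ elsewhere. Then (ii) holds with $W=M^{\sigma-1}$. Any path of a commodity in $X_\tau$ contains a whole $j$-segment of a chain extending $\tau$. Its $y^\tau$-length is at least
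\[
M^{j-1}q^{-(\sigma-j+1)}=(1-1/q)\,W/|X_\tau| .
\]
So (iii) holds with $\beta=1-1/q$, and Lemma~\ref{lem:schedule} applies.
\end{proof}

Taking $q$ large shows that congestion $\sigma-\eps$ needs $R=\Omega(S^{1/(\sigma-1)})$ on instances of size at most $S$, for fixed $\sigma$ and $\eps$. Together with Corollary~\ref{cor}, this makes $\sigma$ the exact threshold.

Taking $q=2$ and letting $\sigma$ grow gives congestion $\sigma/4$ at size at most $(16R)^\sigma$, that is, $\Omega(\log S/\log2R)$. The logarithmic method of \citet{bentley} shows that this is essentially tight if computing time is ignored.

\begin{proposition}
\label{prop:log}
Let $M,\kappa\ge2$ be integers and $h=\lceil\log\kappa/\log M\rceil$. Every plain instance has an $Mh$-stable solution of congestion at most $h$.
\end{proposition}

\begin{proof}
Keep the commodities in groups $1,\dots,h$. At each step, delete the departures and then add the arrivals one at a time to group $1$. Whenever group $j$ has more than $M^j$ members, empty it into group $j+1$. This never happens to group $h$. Give the last group that received members the paths of a feasible routing of the current step.

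Each group respects the capacities, so the congestion is at most $h$. Rerouting group $j$ costs at most $M^j$ changes, and the group has just received at least $M^{j-1}$ members. Each commodity enters each group at most once, so it is charged at most $Mh$ changes.
\end{proof}

For $R=(\log S)^a$ with any fixed $a\ge2$, the worst-case congestion of plain directed instances is thus $\Theta(\log S/\log\log S)$.

\subsection{Undirected graphs}

The previous construction collapses when directions are removed, because long commodities can take shortcuts through the origins of short ones. Theorem~\ref{thm:main} shows that this is unavoidable with few origins. With many origins, a different construction works.

\begin{theorem}
\label{thm:undirected}
For every power of two $p\ge2$ and every integer $R\ge1$, there is a plain undirected instance of size $2^{O(p^4\log2R)}$ in which every $R$-stable solution has congestion at least $p/144$.
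\end{theorem}

In terms of a size bound $S$, the congestion is $\Omega((\log S/\log2R)^{1/4})$. In particular, a constant congestion $C$ requires $S^{\Omega(1/C^4)}$ path changes per commodity for large $S$.

The proof is in Appendix~\ref{app:undirected}. The nodes are the cells of a hyperplane arrangement in dimension $2p^3$, and each word $z$ owns some of the hyperplanes. A commodity must travel a long way along one of two coordinate axes, and its choice decides which words it loads. Hadamard signs in the equations of the hyperplanes prevent it from profiting from the routes of other commodities.

\section{Conclusion}
\label{sec:conclusion}

For feasible instances with a constant number $\sigma$ of origins and polylogarithmically large capacities, we have determined the congestion compatible with a polylogarithmic rerouting overhead. The threshold is $1$ in undirected graphs and $\sigma$ in directed graphs. One time step at a time is enough to approach it, and knowing the future does not lower it. With many origins, no constant is attainable in either kind of graph.

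Three questions remain open. The factor $\Lambda$ is exponential in $\sigma$, whereas Theorem~\ref{thm:undirected} only forces a polynomial dependence. The additive term of Theorem~\ref{thm:main} may be reducible to a constant times the largest demand. Finally, for general undirected graphs, the exponent of $\log S$ lies between $1/4$ and $1$.

\appendix

\section{Proof of the distance bound}
\label{app:distance}

We prove Lemma~\ref{lem:distance}: if only overloaded arcs have positive length and all regrets are at most $g$, then the distances are at most $\Lambda g$.

\begin{proof}
In the undirected case, keep only the connected component of $u$ and the commodities it contains. In the directed case, keep only the nodes reachable from the origin. If no commodity is left, then $y=0$ on this part of the graph and there is nothing to prove.

\textit{Truncated lengths.} View each arc $e$ as a segment of length $y_e$, which in the directed case can only be entered from its tail. For a point $x$, let $\rho(x)$ be the distance to $x$ from the nearest origin. Along any path, $\rho$ never increases faster than the distance traveled. For $r\ge0$, let $y^r_e$ be the length of the part of $e$ where $\rho>r$. In particular $y^0=y$. We use three facts.
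\begin{itemize}
\item[(a)] If $P$ starts at an origin and $y^r(P)>0$, then $y^{r'}(P)\ge y^r(P)+r-r'$ for $0\le r'\le r$. Indeed, $\rho$ must climb from $r'$ to $r$ along $P$.
\item[(b)] If $P$ goes from an origin to a node $x$, then $y^r(P)\ge\rho(x)-r$, for the same reason.
\item[(c)] In the undirected case, $\dist_{y^r}(x,x')\ge\dist_y(x,x')-2\sigma r$ for all nodes $x,x'$.
\end{itemize}
To prove (c), follow a $y^r$-shortest path until it meets the closed ball of radius $r$ around some origin. Go through that origin to the last point of the path in this ball, at a cost of at most $2r$. Continue in the same way with the other balls. Each ball is used at most once, and the retained parts of the path lie where $\rho>r$.

\textit{Waste.} Define
\[
\mu(r)=\sum_ef_ey^r_e=\sum_kd^k\,y^r(P_k),\qquad \omega_k(r)=y^r(P_k)-\dist_{y^r}(k).
\]
A feasible fractional routing shows that $\sum_kd^k\dist_{y^r}(k)\le\sum_ec_ey^r_e$. Every arc with $y^r_e>0$ has $f_e\ge(1+\eps)c_e$, so the last sum is at most $\mu(r)/(1+\eps)\le(1-\eps/2)\mu(r)$. Hence
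\begin{equation}
\label{eq:waste}
\frac\eps2\,\mu(r)\le\sum_kd^k\,\omega_k(r).
\end{equation}

\textit{Choice of a scale.} For $i=0,\dots,\sigma$, link two origins when their distance is at most $g\Gamma^i$. The number of connected classes is nonincreasing in $i$ and lies between $1$ and $\sigma$. So the classes are the same for two consecutive values $i$ and $i+1$. With $a=g\Gamma^i$, we have $g\le a\le g\Gamma^{\sigma-1}$, and any two origins are at distance at most $(\sigma-1)a$ or more than $\Gamma a$.

Put $h=\sigma a$. Call $k$ \emph{local} if an origin nearest to $D^k$ is within $(\sigma-1)a$ of $O^k$, and \emph{global} otherwise. In the directed case, all commodities are local. Fix $r\le Jh$.

\textit{Local commodities.} Here
\[
y(P_k)\le\rho(D^k)+(\sigma-1)a+g\le\rho(D^k)+h .
\]
If $y^r(P_k)=0$, then $\omega_k(r)=0$. Otherwise (a) gives $y^r(P_k)\le y(P_k)-r$, and (b) gives $\dist_{y^r}(k)\ge\rho(D^k)-r$. Thus $\omega_k(r)\le h$.

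\textit{Global commodities.} An origin nearest to $D^k$ is farther than $\Gamma a$ from $O^k$. By the triangle inequality,
\[
\Gamma a<\dist_y(k)+\rho(D^k)\le2\dist_y(k).
\]
Since $2\sigma r\le2\sigma^2Ja$, fact (c) yields
\[
\omega_k(r)\le g+2\sigma r\le3\sigma^2Ja,\qquad
y^r(P_k)\ge\frac{\Gamma a}2-2\sigma r\ge\frac{12\sigma^2Ja}\eps .
\]
Thus $\omega_k(r)\le\frac\eps4\,y^r(P_k)$.

\textit{Exponential decay.} Let $\nu(r)$ be the total demand of the commodities with $y^r(P_k)>0$. Inserting the two cases in \eqref{eq:waste} gives $\frac\eps2\mu(r)\le h\nu(r)+\frac\eps4\mu(r)$, that is,
\[
\frac\eps4\,\mu(r)\le h\,\nu(r)\qquad(0\le r\le Jh).
\]
In particular $\mu(0)\le4h\kappa/\eps$. For $h\le r\le Jh$, fact (a) gives
\[
\mu(r-h)\ge\mu(r)+h\nu(r)\ge(1+\eps/4)\,\mu(r).
\]
By the choice of $J$, it follows that $\mu(Jh)\le h$.

Every arc of positive length has $f_e\ge1$, so $\sum_ey^{Jh}_e\le h$. In particular $\dist_{y^{Jh}}(u,v)\le h$. By (c) in the undirected case, and by (b) in the directed case,
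\[
\dist_y(u,v)\le h+2\sigma Jh\le3\sigma^2Ja\le\Lambda g.\qedhere
\]
\end{proof}

\section{Proof of the lower bound for undirected graphs}
\label{app:undirected}

We prove Theorem~\ref{thm:undirected} by verifying Lemma~\ref{lem:schedule} with the letters $\{0,1\}$, $M=2R$ and $\beta=1/72$. Write $[p]=\{1,\dots,p\}$, and write $z_{<j}$ for the prefix of level $j$ of $z$.

\begin{proof}
\textit{Coordinates.} A \emph{type} is a triple $u=(j,i,a)\in[p]^3$, and $j$ is its level. We work in $\mathbb R^n$ with $n=2p^3$. There is one coordinate $(u,b)$, with unit vector $\mathbf e_{u,b}$, for each type $u$ and each $b\in\{0,1\}$.

For each prefix $\tau$ of level $j$ and each $i\in[p]$, we select a type $u(\tau,i)$ of the form $(j,i,a)$. As $(j,i)$ ranges over $[p]^2$, a word $z$ \emph{watches} the $p^2$ coordinates $(u(z_{<j},i),z_j)$ and \emph{uses} the $p^2$ coordinates $(u(z_{<j},i),1-z_j)$. We claim that the types can be selected so that
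\begin{equation}
\label{eq:design}
\text{for all words $z,z'$, at most $7p$ coordinates used by $z$ are watched by $z'$.}
\end{equation}
Draw all third entries $a$ independently and uniformly. If $z=z'$, no coordinate is concerned. Otherwise, let $j_0$ be the first position where the words differ. The levels below $j_0$ contribute nothing, and level $j_0$ contributes $p$ coordinates. Above $j_0$ the prefixes differ, so a contribution requires $u(z_{<j},i)=u(z'_{<j},i)$. These are fewer than $p^2$ independent events of probability $1/p$. The probability that at least $6p$ of them occur is at most
\[
\binom{p^2}{6p}p^{-6p}\le(e/6)^{6p}<4^{-p}.
\]
A union bound over the pairs of words proves the claim.

\textit{Linear forms.} Since $p$ is a power of two, there is a Hadamard matrix of order $p^2$. Index its columns by the pairs $(j,i)$. For each word $z$ and each row $s$, define
\[
\varphi_{z,s}(x)=\sum_{(j,i)\in[p]^2}s(j,i)\,x_{u(z_{<j},i),\,z_j}.
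\]
No two of these $2^pp^2$ forms are proportional: different words give different supports, and different rows are orthogonal. The columns are orthogonal too. Hence, for a prefix $\tau$ of level $j$ and $u=u(\tau,i)$,
\begin{equation}
\label{eq:decode}
\operatorname*{avg}_{z\text{ extends }\tau}\ \operatorname*{avg}_s\ s(j,i)\,\varphi_{z,s}(x)=\frac{x_{u,0}+x_{u,1}}2 .
\end{equation}

\textit{Cells.} Let $\ell_j=2p^2(2M)^{j-1}$, $L=4\ell_p$ and $\Omega=(0,L)^n$. The hyperplanes on which some $\varphi_{z,s}$ is an integer cut $\Omega$ into open convex \emph{cells}. These are the nodes of the graph. Two cells with a common face of dimension $n-1$ are joined by a \emph{face arc}, labeled with the pair $(z,s)$ of the corresponding hyperplane.

For such an arc $e$, project the face along a coordinate watched by $z$, and let $\alpha_e$ be the $(n-1)$-dimensional volume of the projection. It does not depend on the chosen coordinate, because all nonzero coefficients are $\pm1$. Almost every line through $\Omega$ in that direction crosses exactly $L$ hyperplanes of $\varphi_{z,s}$ inside $\Omega$. Therefore
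\begin{equation}
\label{eq:area}
\sum_{e\text{ labeled }(z,s)}\alpha_e=L^n\qquad\text{for each }(z,s).
\end{equation}

Subdivide the cells into \emph{fine cells} by the hyperplanes on which the sum or the difference of two distinct forms is an integer. In all, at most $H=(2^pp^2)^2(2p^2L+1)$ hyperplanes meet $\Omega$. So there are at most $Z=(H+1)^n$ fine cells, and $\log Z=O(p^4\log2R)$. Put $A=pZ^2$, and give each face arc the capacity $c_e=\lceil7A\alpha_e\rceil$.

\textit{Commodities.} Let $u$ be a selected type of level $j$. Let $\Omega_u$ be the set of $x\in\Omega$ for which both points $x^b=x+\ell_j\mathbf e_{u,b}$ lie in $\Omega$. It is a box of volume at least $\frac9{16}L^n$. A \emph{class} of type $u$ is a nonempty intersection of $\Omega_u$ with a fine cell.

If $x$ lies in a class, the segment from $x$ to $x^b$ never meets the hyperplanes of two forms at the same point. Otherwise their sum or difference would be an integer at $x$. Its endpoints lie on no hyperplane, since $\ell_j$ is an integer. The segment thus traces a path of face arcs. By continuity, this path is the same for all $x$ in the class.

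For each class of volume $v$, create $\lfloor Av/(p\ell_j)\rfloor$ commodities from the cell of $x$ to the cell of $x^0$. If this number is positive, also add a \emph{bridge} of that capacity between the cells of $x^1$ and $x^0$. These commodities have two routes. Route $0$ follows the segment to $x^0$. Route $1$ follows the segment to $x^1$ and then takes the bridge.

The number of commodities of type $u$ is at least
\[
\frac9{16}\,\frac{AL^n}{p\ell_j}-Z\ \ge\ \frac{AL^n}{2p\ell_j},
\]
and the right-hand side is an integer. For $\tau$ of level $j$, let $X_\tau$ contain exactly this many commodities of type $u(\tau,i)$ for each $i\in[p]$. Then
\[
|X_\tau|=\frac{AL^n}{2\ell_j}=\frac N{(2M)^{j-1}},\qquad\text{where }N=\frac{AL^n}{2\ell_1}.
\]
The graph has at most $Z$ nodes, $Z^2$ face arcs and $p^3Z$ bridges. These numbers and $pN$ are all $2^{O(p^4\log2R)}$.

\textit{Condition (i).} Given $z$, send the commodities of $X_{z_{<j}}$ along route $1-z_j$. Each bridge carries only its own class, so its capacity is respected.

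Consider a face arc $e$ labeled $(z',s)$. Route $b$ of type $u$ can contain $e$ only if $z'$ watches $(u,b)$. In that case, the points $x$ whose segment crosses the face fill a volume of at most $\ell_j\alpha_e$. This type therefore puts a load of at most $A\alpha_e/p$ on $e$. The coordinates traveled along are exactly those used by $z$. By \eqref{eq:design}, the total load is at most $7A\alpha_e\le c_e$.

\textit{Condition (ii).} Let $y^z$ be $1/p^2$ on the face arcs labeled $(z,s)$ for some $s$, zero on the other face arcs, and $2$ on all bridges. By \eqref{eq:area}, the face arcs contribute at most $7AL^n+Z^2\le8AL^n$ to $\sum_ec_ey^z_e$. The bridges contribute at most $2p^3\cdot AL^n/(p\ell_1)=AL^n$. So (ii) holds with $W=9AL^n$.

\textit{Condition (iii).} Fix $\tau$ of level $j$ and $u=u(\tau,i)$. For $x$ in a cell, define
\[
\theta(x)=\operatorname*{avg}_{z\text{ extends }\tau}\ \operatorname*{avg}_s\ s(j,i)\,\lfloor\varphi_{z,s}(x)\rfloor .
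\]
This function is constant on each cell. By \eqref{eq:decode}, it differs by less than $1$ from $\lambda(x)=(x_{u,0}+x_{u,1})/2$.

Across a face arc $e$, only one of the integers $\lfloor\varphi_{z,s}\rfloor$ changes, and it changes by one. So $\theta$ changes by exactly $y^\tau_e$ in absolute value. A bridge of any type $u'$ and level $j'$ joins the cells of two points $x+\ell_{j'}\mathbf e_{u',0}$ and $x+\ell_{j'}\mathbf e_{u',1}$. The function $\lambda$ takes the same value at both, whether or not $u'=u$. So $\theta$ changes by less than $2$ across a bridge. It follows that the $y^\tau$-length of any path is at least the difference of $\theta$ between its ends.

For a commodity $k$ of type $u$, we have $\lambda(x^0)-\lambda(x)=\ell_j/2$. Since $\ell_j\ge8$,
\[
\dist_{y^\tau}(k)\ge\frac{\ell_j}2-2\ge\frac{\ell_j}4=\frac1{72}\cdot\frac W{|X_\tau|}.
\]
Lemma~\ref{lem:schedule} now gives congestion at least $\frac p{72}\left(1-\frac RM\right)=\frac p{144}$.
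\end{proof}

\end{document}
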